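\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tp}{{\mathsf{T}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Minimum width of a stochastic neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedforward network of stochastic binary sigmoid units with $d$ inputs and $s$ outputs computes a Markov kernel. The narrowest known architecture that approximates every such kernel has width $d+s$. We will prove that width $\max(d,s)+1$ always suffices, and that the extra unit is usually, but not always, necessary. Let $n=\max(d,s)$ and $m=\min(d,s)$. For $n>256$, the minimum width for universal approximation is exactly $n$ if $m\le\log_2 n$ and exactly $n+1$ if $m\ge\log_2 n+1$. This leaves at most one value of $m$ for each such $n$, and none when $n$ is a power of two. The upper bounds come from decomposing a stochastic matrix into elementary factors that cost three layers each, with Sperner's theorem supplying the pivots. The lower bounds hold for unbounded depth and unbounded weights. They come from kernels off which no layer other than a permutation can be factored.
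\end{abstract}
\maketitle

\section{Introduction}

A network that is too narrow fails to be a universal approximator however deep it is. For deterministic networks the critical width is known exactly in several settings, of which the following is representative.

\begin{theorem}[Park, Yun, Lee, and Shin \cite{Park}]\label{thm:park}
Let $1\le p<\infty$. ReLU networks of width $w$ and arbitrary depth are dense in $L^p(\mathbb{R}^d,\mathbb{R}^s)$ if and only if $w\ge\max(d+1,s)$.
\end{theorem}

We consider the same question for stochastic feedforward networks, also called sigmoid belief networks \cite{Neal}. Each unit is binary and fires with a probability given by the sigmoid of an affine function of the previous layer. With $d$ inputs and $s$ outputs, such a network computes a Markov kernel, i.e., a $2^d\times2^s$ stochastic matrix. Let $w_{\min}(d,s)$ be the least width at which networks of arbitrary depth approximate all these matrices. Merkh and Mont\'ufar studied how many layers and how many units per layer are required. Their narrowest architecture gives the following bound.

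\begin{theorem}[Merkh and Mont\'ufar \cite{Merkh}]\label{thm:merkh}
If $s=2^{b-1}+b$ for some positive integer $b$, then $w_{\min}(d,s)\le d+s$.
\end{theorem}

As far as we know, no necessary condition in the literature exceeds $\max(d,s)$, so the minimum width has been known only within a factor of two. Our main result is the following.

\begin{theorem}[Minimum width]\label{thm:main}
Let $d,s\ge1$, $n=\max(d,s)$, and $m=\min(d,s)$.
\begin{enumerate}[\upshape (i)]
\item We always have $w_{\min}(d,s)\le n+1$. We have $w_{\min}(d,s)\ge n$, except possibly when $s=1$ and $d\le6$.
\item If $2^{n-1}>\binom{2^m}{2^{m-1}}$, then $w_{\min}(d,s)\le n$.
\item If $2\le d\le s\le2^{d-1}$, or if $s\le d\le2^s-4s^2$, then $w_{\min}(d,s)=n+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that $n>256$, or that $d\le s$ and $n\ge3$. Then
\[
w_{\min}(d,s)=\begin{cases} n&\text{if } m\le\log_2n,\\ n+1&\text{if } m\ge\log_2n+1.\end{cases}
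\]
\end{corollary}

\begin{proof}
Let $n\ge2^m$. The condition in (ii) holds for $m=1$ because $n\ge3$, and for $m\ge2$ because $\binom{2^m}{2^{m-1}}<2^{2^m-1}$. Part (i) gives the matching lower bound. Now let $n\le2^{m-1}$. If $d\le s$, the first condition in (iii) holds. Otherwise $n>256$, so $m\ge10$ and $4m^2\le2^{m-1}$, and the second condition holds.
\end{proof}

For example, with $1024$ inputs the minimum width is $1024$ for up to $10$ outputs, and it is $1025$ for any number of outputs from $11$ to $1024$. In Theorem~\ref{thm:park}, the need for an extra unit depends on which of $d$ and $s$ is larger. Here it depends on whether one of them is exponentially larger than the other.

Our results do not decide between $n$ and $n+1$ for every pair. For $n>256$, the only value that can remain open is $m=\lceil\log_2n\rceil$, and only when $n$ is not a power of two. Among the pairs with $s\le d\le D$, all but $O(\log^3D)$ are decided.

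The upper bounds in Theorem~\ref{thm:main} are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:cost} counts the layers used by the constructions.

\subsection{Prior works}

Four lines of work bear on our results.

\subsubsection*{Narrow belief networks:} Without inputs, the problem is to approximate a single distribution on $s$ bits. Sutskever and Hinton \cite{SH} did so at width $s+1$ by moving probability from one state to another, a step they called sharing. Le Roux and Bengio \cite{LRB} reached width $s$ by sharing along the edges of the cube, and their one-layer step is the first case of our Lemma~\ref{lem:transfer}. The depth was reduced in \cite{MA}, the results were extended to nonbinary units and to Boltzmann machines in \cite{Mon14,MonDBM}, and exact representation is taken up in \cite{Smirnov}. Lower bounds on the last hidden layer come from the parity distribution \cite{Mon13,MM}. We borrow that argument in Lemma~\ref{lem:easy}. Like \cite{MM}, we also use the classical fact that a balanced threshold function is odd.

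\subsubsection*{Markov kernels:} Mont\'ufar \cite{MonKer} treated networks with one exponentially wide hidden layer. Merkh and Mont\'ufar \cite{Merkh} gave a family of deep architectures that trade width for depth, and theirs is the work closest to ours. The width $d+s$ in Theorem~\ref{thm:merkh} leaves room to hold the input and the output side by side. Our constructions overwrite the input as the output is generated.

\subsubsection*{Deterministic networks:} Upper bounds close to $d+s$ were obtained in \cite{HS,KL}, followed by exact values in \cite{Park,Cai}. These results rely on hidden units that carry real numbers. A layer of $w$ binary units has only $2^w$ states, and neither the constructions nor the topological obstructions carry over.

\subsubsection*{Factorization of stochastic matrices:} Products of elementary stochastic matrices arise in the embedding problem for Markov chains \cite{Johansen}. Owen, Kolchinsky, and Wolpert \cite{OKW} showed that auxiliary states allow any stochastic matrix to be implemented by simple operations, and Theorem~\ref{thm:spare} is in the same spirit. Richman and Schneider \cite{RS} studied nonnegative matrices that admit no nontrivial factorization. The observation that nested supports let one split off an elementary factor belongs to that theory. The matrices we need for $d\ne s$ are rectangular and do admit nontrivial factorizations, so our lower bounds must use the particular form of a sigmoid layer.

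\subsection{Notations and conventions}\label{sec:notation}

Let $\B^k=\{-1,1\}^k$. The points $x$ and $-x$ are \emph{antipodal}. A \emph{face} is a subset of $\B^k$ obtained by fixing some coordinates, and a proper face contains no antipodal pair. A permutation $\pi$ of $\B^k$ is \emph{odd} if $\pi(-x)=-\pi(x)$ for all $x$. The word never refers to the signature.

A matrix is \emph{stochastic} if its rows are probability distributions. We write $K_x$ for row $x$ of $K$, and $\Delta_{k,l}$ for the set of stochastic matrices with rows indexed by $\B^k$ and columns by $\B^l$. A map $f:\B^k\to\B^l$ is identified with the matrix whose row $x$ is the point mass at $f(x)$.

Let $\sigma(u)=1/(1+e^{-u})$. A \emph{layer} is a matrix $S\in\Delta_{k,l}$ of the form
\[
S(x,y)=\prod_{i=1}^l\sigma\bigl(y_i(a_i^\tp x+b_i)\bigr),\qquad a_i\in\mathbb{R}^k,\ b_i\in\mathbb{R},
\]
and $a_i^\tp x+b_i$ is the \emph{logit} of unit $i$. A \emph{network of width $w$} is a product $S_1\cdots S_L\in\Delta_{d,s}$ of $L\ge2$ layers in which $S_1,\dots,S_{L-1}$ have at most $w$ units each. We may assume that they have exactly $w$, by adding units with zero outgoing weights.

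Let $\cL_{k,l}$ be the closure of the set of layers in $\Delta_{k,l}$. It contains every \emph{threshold map}, i.e., every map whose coordinates are signs of affine functions that do not vanish on the cube. In particular it contains the projection $R:\B^k\to\B^l$ onto the last $l$ coordinates when $k\ge l$, and the embedding $J:x\mapsto(1,\dots,1,x)$ when $k\le l$.

Let $\cG_w$ be the closure of the set of finite products of layers in $\Delta_{w,w}$. It is compact, is closed under multiplication, and contains $\cL_{w,w}$ and hence the identity. By compactness, the closure of the set of networks of width $w$ is
\[
\cN^w_{d,s}=\cL_{d,w}\,\cG_w\,\cL_{w,s}.
\]
Thus $w_{\min}(d,s)$ is the least $w\ge1$ with $\cN^w_{d,s}=\Delta_{d,s}$. Measuring the error in total variation, or in Kullback--Leibler divergence from the target, gives the same notion of universality.

Throughout, $n=\max(d,s)$, $m=\min(d,s)$, $N=2^n$, and $M=2^m$. Adding dummy outputs to the last layer, or dummy inputs to the first, shows that
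\begin{equation}\label{eq:square}
\cN^n_{n,m}=\cG_nR,\qquad \cN^n_{m,n}=J\cG_n.
\end{equation}

Dimension always means that of a semialgebraic set. It does not increase under rational maps or under taking closures, and the dimension of a finite union is the largest dimension of its members \cite[Section~2.8]{BCR}. We will use three properties of $\cL_{k,l}$.
\begin{enumerate}
\item[(L1)] Each row $S_x$ of $S\in\cL_{k,l}$ is a product distribution. Its support is therefore a face $F_x$, and given $F_x$ the row is determined by $\dim F_x=\log_2|F_x|$ marginal probabilities.
\item[(L2)] Let $S\in\cL_{k,l}$ and $\mu_i(x)=\sum_yS(x,y)y_i$. For each $i$, the sum $\mu_i(x)+\mu_i(-x)$ is either nonnegative for all $x$ or nonpositive for all $x$.
\item[(L3)] The set $\cL_{k,l}$ is semialgebraic of dimension at most $l(k+1)$.
\end{enumerate}
For a layer, (L1) is immediate, and the sum in (L2) has the sign of $b_i$ because $\mu_i(x)=\tanh\bigl((a_i^\tp x+b_i)/2\bigr)$. Both properties pass to limits. Property (L3) holds because the entries of a layer are rational functions of the exponentials of its parameters.

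Every permutation in $\cL_{k,k}$ is odd. Indeed, for a permutation the sums in (L2) add up to zero over $x$, so they all vanish.

\section{Universal approximation by narrow stochastic networks}\label{sec:upper}

Both constructions write the target kernel as a product of matrices of one simple form. For distinct $x,y\in\B^w$ and $\lambda\in[0,1]$, the \emph{transfer} $E(x,y,\lambda)\in\Delta_{w,w}$ sends $x$ to $y$ with probability $\lambda$, keeps it at $x$ otherwise, and fixes all other states. A transfer is \emph{admissible} if $y\ne-x$.

\subsection{One spare unit}

We start by showing that an admissible transfer needs no auxiliary state, even when $x$ and $y$ are far apart.

\begin{lemma}[Transfers in three layers]\label{lem:transfer}
Every admissible transfer on $\B^w$ is a product of at most three elements of $\cL_{w,w}$.
\end{lemma}

\begin{proof}
As $\cL_{w,w}$ is compact, we may assume that $0<\lambda<1$. Suppose first that $x$ and $y$ differ only in coordinate $i$. Choose $\theta$ with $\sigma(\theta)=1-\lambda$. On input $z$, give each unit $j\ne i$ the logit $\tau z_j$, and give unit $i$ the logit
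\[
x_i\biggl[\theta+\frac{\tau}{2}\Bigl(\sum_{j\ne i}(1-x_jz_j)-w(1-x_iz_i)\Bigr)\biggr].
\]
The expression in the large parentheses is zero at $z=x$, positive if $z\ne x$ and $z_i=x_i$, and negative if $z_i=-x_i$. So these layers converge to $E(x,y,\lambda)$ as $\tau\to\infty$.

Now suppose that $x$ and $y$ differ on a set $D$ with $2\le|D|\le w-1$. Choose $i_0\notin D$ and put $I=D\cup\{i_0\}$ and $k=|I|$. Let $\rho$ be the involution of $\B^w$ that negates the subvector $z_I$ if $z_I=\pm x_I$, and fixes $z$ otherwise. We claim that $\rho$ is a threshold map. Coordinates outside $I$ are copied. For $i\in I$, write $u_j=x_jz_j$ and consider the linear form
\[
\ell_i(z)=(k-2)u_i-\sum_{j\in I\setminus\{i\}}u_j.
\]
If the $u_j$, $j\in I$, are all equal, then $u_i\ell_i(z)=-1$. Otherwise $u_i\ell_i(z)\ge(k-2)-(k-3)=1$. Hence $\rho(z)_i$ is the sign of $x_i\ell_i(z)$, which proves the claim.

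Since $y_I\ne\pm x_I$, we have $\rho(y)=y$, while $\rho(x)$ differs from $y$ only in coordinate $i_0$. The identity
\[
E(x,y,\lambda)=\rho\,E\bigl(\rho(x),\rho(y),\lambda\bigr)\,\rho
\]
now reduces the statement to the first case.
\end{proof}

By making transfers from a state $u$ to states $u_1,\dots,u_q$ in turn, we can send $u$ to any prescribed distribution on $\{u,u_1,\dots,u_q\}$ while fixing every other state. We call this \emph{distributing} $u$.

\begin{theorem}[Universal approximation at width $n+1$]\label{thm:spare}
For all $d,s\ge1$, we have $\cN^{n+1}_{d,s}=\Delta_{d,s}$.
\end{theorem}

\begin{proof}
Let $K\in\Delta_{d,s}$. Represent an input $x$ by $J(x)=(1,\dots,1,x)\in\B^{n+1}$ and an output $y$ by $\kappa(y)=(-1,1,\dots,1,y)\in\B^{n+1}$. The first coordinate distinguishes the two kinds of states. Begin with $J$. Then, for each input $x$ in turn, distribute $u=J(x)$ so that $\kappa(y)$ receives probability $K(x,y)$ and nothing remains at $u$. End with the projection $R$. The resulting product is $K$.

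For each $x$, at most one of these transfers is not admissible, and we schedule it first. We then replace it, $E(u,-u,\lambda)$, by $E(u,z,\lambda)E(z,-u,1)$ with $z\ne\pm u$. Both new transfers are admissible, and their product differs from the old transfer only in row $z$. The total product is thus unchanged if $z$ has probability zero at that moment under every input. For the first input $x_0$, take any $z=\kappa(y)\ne-u$. For later inputs, take $z=J(x_0)$, which has already been emptied. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{No spare unit}

At width $n=d$, every state is occupied by an input and the preceding construction cannot begin. We replace it with a form of Gaussian elimination that keeps all entries nonnegative. Under this constraint, a multiple of one row can be subtracted from another only if the support of the first lies in the support of the second. For instance, no step is possible in
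\[
\frac12\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix}.
\]
In a sufficiently tall matrix a step is always possible. By Sperner's theorem \cite{Sperner}, in any list of more than $\binom{M}{M/2}$ subsets of an $M$-element set, some member is contained in another.

\begin{lemma}[Nonnegative elimination]\label{lem:elim}
Suppose that $2^{n-1}>\binom{M}{M/2}$. Then every $P\in\Delta_{n,m}$ has a decomposition $P=E_1\cdots E_TR$ with $E_1,\dots,E_T$ admissible transfers.
\end{lemma}

\begin{proof}
Let $H$ be one of the two faces $\{z:z_1=\pm1\}$. For distinct $x,y\in H$ we allow two operations on $P$.
\begin{enumerate}[\upshape (a)]
\item If $\supp P_y\subseteq\supp P_x$ and $P_x\ne P_y$, replace $P_x$ by $(P_x-\lambda P_y)/(1-\lambda)$, where
\[
\lambda=\min_{j\in\supp P_y}\frac{P(x,j)}{P(y,j)}\in(0,1).
\]
The new row is a distribution with strictly smaller support.
\item If $P_x=P_y$, replace $P_x$ by any point mass, and set $\lambda=1$.
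\end{enumerate}
In both cases the old matrix is $E(x,y,\lambda)$ times the new one, and the transfer is admissible because $H$ is a proper face. It therefore suffices to turn the rows indexed by $H$ into those of $R$ by these operations, and then to repeat with the other face. Note that a point mass occurring among the rows in $H$ still occurs after either operation.

\emph{Step 1.} While some point mass does not occur among the rows in $H$, use Sperner's theorem to find distinct $x,y\in H$ with $\supp P_y\subseteq\supp P_x$. Apply (a) if the rows differ. If they agree, apply (b) with a missing point mass. This terminates, since (b) is used at most $M$ times and does not increase the number of nonzero entries, while (a) decreases it.

\emph{Step 2.} All $M$ point masses now occur in $H$. So (a) applies to any row in $H$ that is not a point mass, and we repeat it until no such row is left.

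\emph{Step 3.} The rows in $H$ now define a surjective map $f:H\to\B^m$, and (b) lets us change $f$ at any point whose value is repeated. We claim that two different values $c=f(x)$ and $c'=f(x')$ can be exchanged in at most four operations. If $c$ is repeated, set $f(x)=c'$ and then $f(x')=c$. The case where $c'$ is repeated is symmetric. If neither is repeated, some third point $z$ has a repeated value, because $|H|>\binom{M}{M/2}\ge M$. Set $f(z)=c$, make the exchange as before, and restore $f(z)$.

Since $n-1>m$, there is a set $H_0\subseteq H$ that $R$ maps bijectively onto $\B^m$. With at most $M$ exchanges we make $f=R$ on $H_0$. Every point of $H\setminus H_0$ then has a repeated value, and we correct these points one at a time.
\end{proof}

\begin{theorem}[Universal approximation at width $n$]\label{thm:nospare}
If $2^{n-1}>\binom{M}{M/2}$, then $\cN^n_{d,s}=\Delta_{d,s}$.
\end{theorem}

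\begin{proof}
For $d=n$ this follows from Lemmas~\ref{lem:transfer} and \ref{lem:elim}. For $s=n$ we reverse the decomposition by Bayes' rule. Given $K\in\Delta_{m,n}$, write $K^\tp=\diag(\omega)P$, where $\omega\ge0$ is the vector of column sums of $K$ and $P\in\Delta_{n,m}$. For any $\omega\ge0$ and any transfer,
\begin{equation}\label{eq:bayes}
\diag(\omega)\,E(x,y,\lambda)=E(y,x,\lambda')^\tp\diag(\omega'),
\end{equation}
where $\omega'_x=(1-\lambda)\omega_x$, $\omega'_y=\omega_y+\lambda\omega_x$, the other entries of $\omega'$ are those of $\omega$, and $\lambda'=\lambda\omega_x/\omega'_y$. If $\omega'_y=0$ we take $\lambda'=0$. To verify \eqref{eq:bayes}, compare the entries $(x,x)$, $(x,y)$, and $(y,y)$.

Decompose $P$ by Lemma~\ref{lem:elim}, apply \eqref{eq:bayes} to each factor, and transpose. This gives
\[
K=K_0E'_T\cdots E'_1,\qquad K_0=R^\tp\diag(\omega^*),
\]
with admissible transfers $E'_t$ and some $\omega^*\ge0$. The matrix $K_0$ has the same row sums as $K$, so it is stochastic. Its row $j$ is supported on $R^{-1}(j)$, a proper face containing $J(j)$, and these faces are disjoint. Distributing each $J(j)$ within its own face writes $K_0$ as $J$ times a product of admissible transfers. Hence $K\in J\cG_n$.
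\end{proof}

\section{Lower bounds on the width}\label{sec:lower}

\subsection{Width below $n$}

This case involves only the first and the last layer.

\begin{lemma}\label{lem:easy}
We have $w_{\min}(d,s)\ge s$. If $s\ge2$ or $d\ge7$, we also have $w_{\min}(d,s)\ge d$.
\end{lemma}

\begin{proof}
Let two rows of $K$ be uniform on the two parity classes $\{y:\prod_iy_i=\pm1\}$. If $K\in\cN^w_{d,s}$, these rows are mixtures of the $2^w$ rows of some $S\in\cL_{w,s}$. A face contained in a parity class is a single point. By (L1), all $2^s$ point masses are then rows of $S$, so $w\ge s$.

For the second bound we may assume $d\ge2$. We have $\cN^{d-1}_{d,s}\subseteq\cL_{d,d-1}\Delta_{d-1,s}$, and by (L3) the latter set has dimension at most $d^2-1+2^{d-1}(2^s-1)$. When $s\ge2$ or $d\ge7$, this is less than $\dim\Delta_{d,s}=2^d(2^s-1)$.
\end{proof}

\subsection{Width $n$, arbitrary depth}

In the rest of this section $n\ge2$. The number of parameters in a network of width $n$ is unbounded, so we first reduce the problem to a single layer. For $G\in\Delta_{n,n}$ and a permutation $\pi$ of $\B^n$, let
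\[
\dist(G,\pi)=\max_x\bigl(1-G(x,\pi x)\bigr),\qquad \dist(G)=\min_\pi\dist(G,\pi).
\]
The next lemma shows that the restriction to admissible transfers cannot be avoided. A network that is close to a permutation cannot send probability to antipodes without sending a comparable amount elsewhere, and the constant does not depend on the depth.

\begin{lemma}[Networks near a permutation]\label{lem:near}
There is a $\delta_0>0$, depending only on $n$, with the following property. If $G\in\cG_n$ and $\dist(G,\pi)<\delta_0$, then $\pi$ is odd and
\begin{equation}\label{eq:leak}
\sum_x\sum_{y\ne x}G(x,\pi y)\le4\sum_x\sum_{y\ne\pm x}G(x,\pi y).
\end{equation}
\end{lemma}

\begin{proof}
If $A,B\in\Delta_{n,n}$ and $AB$ is a permutation, then the rows of $A$ have disjoint supports, so $A$ is a permutation. By compactness there is a $\delta_0\in(0,1/6]$ such that $\dist(AB)<\delta_0$ implies $\dist(A)\le1/6$.

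The hypothesis on $G$ is an open condition and \eqref{eq:leak} is a closed one, so we may assume that $G=S_1\cdots S_L$ is a product of layers. Let $P_t=S_1\cdots S_t$, with $P_0$ the identity. Each $P_t$ satisfies $\dist(P_t,\pi_t)\le1/6$ for a unique permutation $\pi_t$. Here $\pi_0$ is the identity and $\pi_L=\pi$. From
\[
\tfrac56\le P_t(x,\pi_tx)\le S_t(\pi_{t-1}x,\pi_tx)+\tfrac16
\]
we see that, on every input, each unit of $S_t$ agrees with the map $\pi_t\circ\pi_{t-1}^{-1}$ with probability at least $2/3$. This map is therefore given by the signs of the logits of $S_t$. It is a permutation in $\cL_{n,n}$ and hence odd. By induction every $\pi_t$ is odd.

Relabel the states by setting
\[
\widetilde P_t(x,y)=P_t(x,\pi_ty),\qquad \widetilde S_t(x,y)=S_t(\pi_{t-1}x,\pi_ty),
\]
so that $\widetilde P_t=\widetilde P_{t-1}\widetilde S_t$. For $A\in\Delta_{n,n}$, put
\[
\alpha(A)=\sum_x\sum_{y\ne\pm x}A(x,y),\qquad \beta(A)=\sum_x\bigl(1-A(x,x)\bigr).
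\]
We must show that $\beta(\widetilde P_L)\le4\alpha(\widetilde P_L)$.

As $\pi_t$ is odd, $\widetilde S_t(x,-x)$ is the probability that all $n$ units take their less likely value. This is at most the probability that only the first unit does so, and since $n\ge2$ the latter outcome is counted in $\alpha(\widetilde S_t)$. Thus $\beta(\widetilde S_t)\le2\alpha(\widetilde S_t)$. Also $(AB)(x,x)\ge A(x,x)B(x,x)$ gives $\beta(AB)\le\beta(A)+\beta(B)$. Therefore
\begin{equation}\label{eq:beta}
\beta(\widetilde P_L)\le2\sum_{t=1}^L\alpha(\widetilde S_t).
\end{equation}
Next, for each starting state $x$, compare the probability that leaves $\{x,-x\}$ at step $t$ with the probability that returns to it:
\begin{align*}
\alpha(\widetilde P_t)-\alpha(\widetilde P_{t-1})
&\ge\sum_x\widetilde P_{t-1}(x,x)\sum_{y\ne\pm x}\widetilde S_t(x,y)-\sum_x\sum_{z\ne\pm x}\widetilde P_{t-1}(x,z)\bigl(\widetilde S_t(z,x)+\widetilde S_t(z,-x)\bigr)\\
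&\ge\tfrac56\,\alpha(\widetilde S_t)-\tfrac16\cdot2\,\alpha(\widetilde S_t)=\tfrac12\,\alpha(\widetilde S_t).
\end{align*}
Summing over $t$ and using \eqref{eq:beta} proves the lemma.
\end{proof}

This already shows that the permutation $(x_1,x_2)\mapsto(x_1,x_1x_2)$, which is not odd, cannot be approximated at width two. When $d\ne s$ the target is not a permutation, and we will use its zero pattern to force the network to act like one.

Call a family of sets $(A_x)_{x\in\B^n}$ a \emph{doubled antichain} if $A_{-x}=A_x$ for all $x$ and $A_y\not\subseteq A_x$ whenever $y\ne\pm x$. In the next two definitions, $\Pi$ ranges over odd permutations, $S$ over $\cL_{n,n}$, and $Q$ over stochastic matrices of the appropriate size.
\begin{itemize}
\item A stochastic matrix $K$ with rows indexed by $\B^n$ is \emph{left rigid} if its row supports form a doubled antichain, and $K=\Pi SQ$ implies that $S$ is a permutation.
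\item A stochastic matrix $K$ with columns indexed by $\B^n$ is \emph{right rigid} if its column supports form a doubled antichain, and $K=QS\Pi$ implies that $S$ is a permutation.
\end{itemize}

\begin{lemma}[From one layer to arbitrary depth]\label{lem:depth}
Let $G\in\cG_n$ and let $Q$ be stochastic. If $GQ$ is left rigid, or if $QG$ is right rigid, then $G$ is a permutation.
\end{lemma}

\begin{proof}
Call the rigid matrix $K$, its doubled antichain $(A_x)$, and its smallest positive entry $\gamma$. Suppose that $\dist(G)>0$, and fix $0<\delta<\min\{\delta_0,\gamma,\dist(G)\}$. Write $G$ as a limit of products of layers $S_1\cdots S_L$, each with $\dist(S_1\cdots S_L)>\delta$.

Let $K=GQ$. In each product, take the first $t$ with $\dist(S_1\cdots S_t)>\delta$. Along a subsequence, the three factors $S_1\cdots S_{t-1}$, $S_t$, and $S_{t+1}\cdots S_L$ converge. We obtain
\[
G=PSG',\qquad P,G'\in\cG_n,\quad S\in\cL_{n,n},\quad \dist(P)\le\delta\le\dist(PS).
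\]
Choose $\pi$ with $\dist(P,\pi)\le\delta$. It is odd by Lemma~\ref{lem:near}. Write $K=PK'$ with $K'=SG'Q$. For $j\in A_y$ we have
\[
\gamma\le K(y,j)\le K'(\pi y,j)+\delta,
\]
so $K'(\pi y,j)>0$. Consequently $P(x,\pi y)>0$ implies $A_y\subseteq A_x$, and hence $y=\pm x$. The right side of \eqref{eq:leak} thus vanishes for $P$, so $P$ is the odd permutation $\pi$. By left rigidity $S$ is a permutation, which contradicts $\dist(PS)\ge\delta$.

Let $K=QG$. Taking the last $t$ with $\dist(S_t\cdots S_L)>\delta$, we obtain in the same way $G=G'SP$ with $\dist(P,\pi)\le\delta\le\dist(SP)$ and $\pi$ odd. Write $K=K'P$ with $K'=QG'S$. Since $P(z,\pi x)\le\delta$ for $z\ne x$, every $j\in A_{\pi x}$ satisfies
\[
\gamma\le K(j,\pi x)\le K'(j,x)+\delta,
\]
so $K'(j,x)>0$. Consequently $P(x,\pi y)>0$ implies $A_{\pi x}\subseteq A_{\pi y}$, and as $\pi$ is odd this gives $y=\pm x$. Again $P=\pi$ by \eqref{eq:leak}. By right rigidity $S$ is a permutation, which contradicts $\dist(SP)\ge\delta$.
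\end{proof}

It remains to find rigid matrices. In each case we prescribe the supports and choose the nonzero entries generically.

\subsection{More outputs than inputs}

\begin{theorem}[Necessity of the spare unit I]\label{thm:right}
If $2\le d\le s\le2^{d-1}$, then $\cN^s_{d,s}\ne\Delta_{d,s}$.
\end{theorem}

\begin{proof}
Here $n=s$. For $y\in\B^n$ let $c(y)=(y_1y_2,y_2y_3,\dots,y_ny_1)$. The coordinates of $c(y)$ have product $1$, and $c(y)=c(y')$ if and only if $y'=\pm y$. So the $n$-element sets
\[
A_y=\{(i,c(y)_i):1\le i\le n\}\subseteq\{1,\dots,n\}\times\{-1,1\}
\]
form a doubled antichain. Let $\mathcal{V}$ be the set of nonnegative $2n\times N$ matrices whose column $y$ has support $A_y$. It has dimension $nN$.

Suppose that $V\in\mathcal{V}$ factors as $V=US\Pi$, where $U$ is nonnegative, $S\in\cL_{n,n}$, and $\Pi$ is an odd permutation $\pi$. Let $u_h$ be column $h$ of $U$ and $B_h$ its support. Let $F_h$ be the face supporting $S_h$ and $j_h$ its dimension. Then
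\begin{equation}\label{eq:terms}
V=\sum_{h\in\B^n}u_h\,(S_h\Pi),\qquad B_h\subseteq A_y\quad\text{for all }y\in\pi(F_h).
\end{equation}
Given $\pi$, $B_h$, and $F_h$, the term indexed by $h$ is a polynomial function of $p_h$ parameters, where $p_h=|B_h|+j_h$ if $B_h\ne\emptyset$ and $p_h=0$ otherwise. We bound $p_h$ in three cases.
\begin{itemize}
\item If $j_h=0$, then $p_h\le n$.
\item If $0<j_h<n$, then $F_h$ has no antipodal pair, and neither does $\pi(F_h)$. The $2^{j_h}$ vectors $c(y)$, $y\in\pi(F_h)$, are thus distinct, and by \eqref{eq:terms} they agree in $|B_h|$ coordinates. In particular $|B_h|<n$. There are $2^{n-|B_h|-1}$ vectors with product $1$ and with these coordinates prescribed. Hence $p_h\le n-1$.
\item If $j_h=n$, then $B_h\subseteq\bigcap_yA_y=\emptyset$ and $p_h=0$.
\end{itemize}
So $\sum_hp_h<nN$ as soon as some $j_h$ is positive. There are finitely many choices of $\pi$, $(B_h)$, and $(F_h)$. We can therefore pick $V\in\mathcal{V}$ such that, in every factorization of the above form, all rows of $S$ are point masses. No column of $V$ is zero, so $S$ is then a surjective map, i.e., a permutation.

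Normalize the rows of $V$ to obtain a stochastic matrix $K$. A factorization $K=QS\Pi$ gives one of $V$ by rescaling the rows of $Q$, so $K$ is right rigid. As $2n\le2^d$, we may add arbitrary rows to $K$ to obtain $\widehat K\in\Delta_{d,s}$. If $\widehat K$ were in $\cN^s_{d,s}$, then \eqref{eq:square} would give $K=J'G$, with $G\in\cG_n$ and $J'$ a set of rows of $J$. By Lemma~\ref{lem:depth}, $G$ would be a permutation and the rows of $K$ would be point masses. But each row of $K$ has $N/2\ge2$ positive entries.
\end{proof}

\subsection{More inputs than outputs}

In the preceding proof, the parameters of $S_h$ and the entries lost from $u_h$ belonged to the same state $h$, and we could compare them term by term. For a left factor, the parameters belong to the inputs while the lost entries belong to the hidden states. We compensate by taking supports that are farther apart. They come from the following construction of Graham and Sloane \cite{GS}, whose short proof we include.

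\begin{lemma}[Constant weight codes]\label{lem:code}
Let $M\ge2$ be a power of two, $r=M/2$, and $1\le t\le r$. An $M$-element set has at least $2^M/M^t$ subsets of size $r$ whose pairwise intersections have size at most $r-t$.
\end{lemma}

\begin{proof}
Identify the ground set with the field of order $M$. Sort the $r$-subsets $A$ by the coefficients of $X^{r-1},\dots,X^{r-t+1}$ in $\prod_{a\in A}(X-a)$. Some class has at least $\binom{M}{r}/M^{t-1}\ge2^M/M^t$ members. For distinct $A,A'$ in this class, the difference of the two polynomials is nonzero, has degree at most $r-t$, and vanishes on $A\cap A'$.
\end{proof}

\begin{theorem}[Necessity of the spare unit II]\label{thm:left}
If $s\le d\le2^s-4s^2$, then $\cN^d_{d,s}\ne\Delta_{d,s}$.
\end{theorem}

\begin{proof}
Here $n=d$ and $M=2^s$. Put $r=M/2$ and $t=4s$. The hypothesis forces $s\ge9$, so $t\le r-1$. Lemma~\ref{lem:code} provides at least $2^{M-4s^2}\ge N$ subsets of $\B^s$. Assign distinct ones to the $N/2$ antipodal pairs of inputs. This gives a doubled antichain $(A_x)$ with $|A_x|=r$ and $|A_x\cap A_y|\le r-t$ for $y\ne\pm x$. Let $\mathcal{K}$ be the set of stochastic matrices with these row supports. It is a product of $N$ open simplices of dimension $r-1$. We will show that some $K\in\mathcal{K}$ is left rigid.

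Suppose that $K\in\mathcal{K}$ factors as $K=\Pi SQ$. As $\Pi$ is odd, $\Pi^{-1}K=SQ$ has the same supports as $K$, assigned to the antipodal pairs in another order. We relabel the inputs accordingly. Let $F_x$ be the face supporting $S_x$, so that $\supp Q_h\subseteq A_x$ whenever $h\in F_x$.

Say that the pair $\{x,-x\}$ \emph{uses} the states in $F_x\cup F_{-x}$. A state is \emph{private} if exactly one pair uses it, and \emph{shared} if at least two do. The support of $Q_h$ has size at most $r$ if $h$ is private, and at most $r-t$ if $h$ is shared. Let $\cD$ be the set of pairs that use fewer than two private states.

\emph{Step 1: for generic $K$, the set $\cD$ is empty in every factorization.} Fix $\Pi$, the faces $F_x$, and the supports of the rows of $Q$. There are finitely many choices. Suppose that $\cD\ne\emptyset$. Let $q\le|\cD|$ be the number of private states used by the pairs in $\cD$, and put
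\[
k=2|\cD|-q\ge|\cD|\ge1.
\]
The pairs outside $\cD$ use at least $N-2|\cD|$ private states, so there are at most $k$ shared states.

Consider the $2|\cD|$ rows of $S$ indexed by the pairs in $\cD$. Let $p$ be the dimension of the set of values of this submatrix, as $S$ ranges over the elements of $\cL_{n,n}$ with the given faces. By (L3), $p\le n(n+1)$. The face of each of these rows consists of shared states and at most one private state, so it has at most $k+1$ elements. By (L1), $p\le2|\cD|\log_2(k+1)$. Thus
\[
p\le\min\{n(n+1),\ 2k\log_2(k+1)\}.
\]
If $k+1<M^2$, the second bound is less than $4sk=kt$. If $k+1\ge M^2$, the first bound is less than $kt$, because $n<M$. In both cases $p<kt$.

The corresponding $2|\cD|$ rows of $K$ are polynomial functions of this submatrix and of the rows of $Q$ at $q$ private states and at most $k$ shared states. They therefore lie in a set of dimension at most
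\[
p+q(r-1)+k(r-t-1)=2|\cD|(r-1)+p-kt<2|\cD|(r-1).
\]
So $K$ lies in a subset of $\mathcal{K}$ of smaller dimension. We fix $K\in\mathcal{K}$ outside these finitely many subsets.

\emph{Step 2: if $\cD$ is empty, then $S$ is a permutation.} Each of the $N/2$ pairs uses at least two private states, and there are only $N$ states. So the sets $F_x\cup F_{-x}$ partition $\B^n$ into blocks $\{h,h'\}$ of size two. Fix a coordinate $i$, and suppose that $\mu_i(x)+\mu_i(-x)\ge0$ for all $x$. The other case in (L2) is symmetric. No block can have $h_i=h'_i=-1$, as its pair would then have $\mu_i(x)+\mu_i(-x)=-2$. So $h_i+h_i'\ge0$ for every block. These numbers sum to zero over the blocks, and hence they all vanish.

This holds for every $i$, so each block is an antipodal pair. Since $n\ge2$, a face inside such a block is a single point. Thus $S$ is a map onto $\B^n$, i.e., a permutation.

We have shown that $K$ is left rigid. If $K$ were in $\cN^d_{d,s}$, then \eqref{eq:square} would give $K=GR$ with $G\in\cG_n$. By Lemma~\ref{lem:depth}, $G$ would be a permutation and the rows of $K$ would be point masses. But each row of $K$ has $r\ge2$ positive entries.
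\end{proof}

Part (i) of Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:spare} and Lemma~\ref{lem:easy}, and part (ii) is Theorem~\ref{thm:nospare}. Part (iii) follows from Theorems~\ref{thm:spare}, \ref{thm:right}, and \ref{thm:left}.

Although rigid matrices have zero entries, the failure of universality is not confined to the boundary of $\Delta_{d,s}$. The set $\cN^n_{d,s}$ is closed. So in the cases covered by part (iii), there is an open set of strictly positive kernels that stays a fixed distance away from all networks of width $n$.

\section{Depth cost analysis}\label{sec:cost}

The depth of our constructions does not depend on the accuracy, which affects only the size of the weights. Theorem~\ref{thm:spare} uses at most $2^d(2^s+1)$ transfers. In Lemma~\ref{lem:elim}, operation (a) is applied at most $N(M-1)$ times in all, and operation (b) at most $5M+N/2$ times in each of the two faces. Theorem~\ref{thm:nospare} adds at most $N$ more transfers. As $N\ge4M$ and $M\ge2$ there, the total is at most $3NM$.

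Each transfer costs at most three layers, so $9\cdot2^{d+s}+2$ layers suffice in both theorems. On the other hand, (L3) shows that a universal architecture of width at most $n+1$ needs at least
\[
\frac{2^d(2^s-1)}{(n+1)(n+2)}
\]
layers. Our constructions are therefore within a factor $O(n^2)$ of the least possible depth. We have not tried to optimize this factor.

\section{Conclusion}

A stochastic network needs at most one unit more than the larger of its input and output. That unit can be dropped when the kernel is tall or wide enough for Sperner's theorem to guarantee a pivot, and the lower bounds show that this criterion is correct up to one value of $\min(d,s)$ once $\max(d,s)>256$. Some questions remain. Is the inequality $2^{n-1}>\binom{2^m}{2^{m-1}}$ also necessary for universality at width $n$ when $m$ is large? How large is the worst-case error at width $n$ when universality fails? How many of the layers actually need the extra unit?

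\end{document}
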